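# Dimension-Free Inference for Auto-regressive Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-regressive (AR) diffusion models generate a $d$-dimensional sample in $K$ patches, running one conditional diffusion per patch. Huang, Han, Zou, Ma and Zhang showed that $\tilde O(KL_0^2d\epsilon^{-2})$ score evaluations give KL error $\epsilon^2$ for $L_0$-smooth data. Recent samplers are much faster, but with estimated scores their cost still contains a power of the ambient or intrinsic dimension, even when the true scores are Lipschitz. We remove this power. Our sampler uses $\tilde O(L_1+\dots+L_K)$ evaluations, where $L_k$ is a high-probability bound on the operator norm of the normalized score Jacobian of patch $k$. The dimension and the accuracy enter only through logarithms. The scores need only be accurate in mean square, at the level $\epsilon/\sqrt K$ of the original analysis, up to logarithms. Every distribution has $L_k$ at most nearly linear in the patch dimension. For log-concave conditionals, and for several multimodal families, the total cost is $\tilde O(K)$. The bound is new already for $K=1$, and a known lower bound shows that its dependence on $L_k$ is optimal at this score accuracy.

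## 1 Introduction

An AR diffusion model [14] splits the data into patches and draws each patch from a diffusion model conditioned on the earlier ones. This design represents conditional dependence explicitly, at the price of one reverse process per patch. Huang et al. [9] quantified that price. If the log-density has Hessian bounded by $L_0$ and gradient bounded by $\sqrt{L_0}$, and the average score error is $\tilde O(\epsilon/\sqrt K)$, they obtain KL error $\epsilon^2$ with $\tilde O(KL_0^2d\epsilon^{-2})$ evaluations.

The theory for a single patch has since advanced considerably. Rejection sampling gives $\tilde O(d)$ evaluations with polylogarithmic dependence on $1/\epsilon$ [5]. The worst-case complexity is now known: it is $\tilde\Theta(d)$ when the score error is comparable to the target error, and it falls to $\tilde\Theta(\sqrt d)$ when the scores are $d^{1/4}$ times more accurate [4, 18, 19]. For targets with $L$-Lipschitz normalized scores, the available bounds include $\sqrt{dL}$ [5] and $d^{1/3}L\epsilon^{-2/3}$ [11]. These remain polynomial in $d$ at $L=1$. We therefore ask whether the dimension has any cost of its own, or whether it matters only because it allows $L$ to be large.

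We show that only $L$ matters, up to logarithms. Our contributions are as follows.

- **Inference complexity.** We give an AR sampler with $\tilde O(\sum_kL_k)$ expected evaluations and KL error $\tilde O(\epsilon^2+K\epsilon_{\rm score}^2)$. It needs no early stopping and no regularity of the learned scores (Theorem 4.3).
- **Regularity.** A high-probability bound on the first derivative of the score controls its high-order derivatives along the probability flow. The dimension contributes a single factor $\sqrt d$ at every order (Lemma 4.1).
- **Robustness.** Each query is replaced by a few queries on a random line. This lets a high-order solver tolerate mean-square score errors with only logarithmic loss (Lemma 4.2).

## 2 Preliminaries

**Patches and conditional laws.** Write $x=(x_1,\dots,x_K)\sim p_*$, with $x_k\in\mathbb R^{d_k}$ and $\sum_kd_k=d$. We call $x_{[1:k-1]}$ the prefix of patch $k$. The symbol $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random quantity. We use $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}^2\le \mathsf H^2\le\mathrm{KL}$. The notation $\lesssim$ hides absolute constants.

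**AR diffusion models.** Fix $k$, and let $Y_t=x_k+\sqrt t\,Z$ with $Z$ an independent standard Gaussian. Let $q_t$ be the density of $Y_t$ given the prefix, and let $s_t=\nabla\ln q_t$. The model provides a measurable estimate $\hat s(t,y)$ of $s_t(y)$. Both depend on $k$ and the prefix, which we suppress. Expectations include the prefix, drawn from $p_*$. The error at level $t$ is

$$\mathrm{err}_k(t)=t\,\mathbb E|\hat s(t,Y_t)-s_t(Y_t)|^2 .$$

The Ornstein–Uhlenbeck (OU) process used in [9] is $e^{-\tau}Y_t$ with $t=e^{2\tau}-1$. Thus $\mathrm{err}_k(t)$ is the squared OU score error multiplied by $1-e^{-2\tau}\le1$.

**General assumptions.**

- **[A1]** $\mathbb E_{p_*}|x|^2\le m_0$.
- **[A2]** $p_*$ has Fisher information $\mathbb E_{p_*}|\nabla\ln p_*|^2\le J$.
- **[A3]** For a given $\delta\in(0,1)$, the numbers $L_k\ge1$ satisfy
$$\mathbb P\big(t\,\|\nabla s_t(Y_t)\|_{\rm op}>L_k\big)\le\delta\qquad\text{for all }t>0\text{ and all }k.$$

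The parameters $m_0$ and $J$ will appear only inside logarithms. The gradient bound of [9] implies [A2] with $J=L_0$. Assumption [A3] is the conditional form of the non-uniform Lipschitz condition of [5, 11, 12]. It excludes no distribution, as the first part of the next lemma shows. Examples of this kind are known [5, 12], and Appendix A gives a proof.

**Lemma 2.1.** *Assumption [A3] always holds with $L_k=2d_k+4\ln(1/\delta)$. It also holds with the following values when, for almost every prefix, the conditional law of $x_k$ has the stated form.*

1. *A log-concave law: $L_k=1$.*
2. *A product of blocks of dimension at most $b$, in some orthonormal basis: $L_k=2b+4\ln(d_k/\delta)$.*
3. *A mixture of at most $V$ Gaussians with a common covariance: $L_k=16\ln(2V/\delta)$.*

*The basis and the mixture parameters may be unknown and may depend on the prefix.*

From now on we assume, without loss of generality, that $L_k\le2d_k+4\ln(1/\delta)$.

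## 3 Inference and Score Estimation of AR Diffusion

**Parameters.** Given $\epsilon\in(0,1)$, put

$$A=100+d+\epsilon^{-1}+m_0J,\qquad \ell=\lceil\ln A\rceil .$$

Choose an even order $n\in[2,2\ell]$. The main case is $n=2\ell$. With $C_0$ a sufficiently large absolute constant, set

$$N=2n+1,\qquad M=10n^2\ell,\qquad \eta_k=\frac1{C_0N^{17}A^{10/n}L_k},\qquad R_k=\Big\lceil\frac{5\ell}{\eta_k}\Big\rceil .$$

Let $z_j=\cos\frac{(2j-1)\pi}{2n}$, $1\le j\le n$, be the Chebyshev nodes, with Lagrange polynomials $\lambda_j$. Since $n$ is even, $|z_j|\ge1/n$.

**The sampler.** We never evaluate $\hat s$ directly at a point computed by the solver. We draw $\xi\sim\mathcal N(0,I)$ and use the *corrected query*

$$\tilde s_h(u,x;\xi)=\sum_{j=1}^n\lambda_j(0)\,\hat s\big(u+hz_j^2,\;x+\sqrt h\,z_j\xi\big).\tag{1}$$

Every point in (1) carries fresh noise, so the solver cannot concentrate its queries on a small set where $\hat s$ is wrong. All $n$ points share the direction $\xi$, so interpolation cancels the effect of this noise to high order.

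> **Algorithm 1 (AR generation).** For $k=1,\dots,K$, condition the score estimate on $\hat x_{[1:k-1]}$ and do the following. Each $\zeta$ is a fresh standard Gaussian.
>
> 1. Put $t_r=m_0\epsilon^{-2}(1-\eta_k)^r$ and $h_r=\eta_kt_r$. Draw $y_0\sim\mathcal N(0,t_0I)$.
> 2. For $r=0,\dots,R_k-1$, set $y_{r+1}=\mathrm{Flow}(t_r,h_r,y_r)+\sqrt{h_r}\,\zeta$.
> 3. Set $\hat x_k=y_{R_k}+\sqrt{t_{R_k}}\,\zeta$.

> **Algorithm 2 ($\mathrm{Flow}(t,h,y)$).** Start from the polynomial $\hat v_0=0$. For $m=1,\dots,M$:
>
> 1. Put $b_m=2h(1+n^{-2})^{m-M}$ and $\tau_{m,i}=b_m(1+z_i)/2$ for $1\le i\le n$.
> 2. Compute $\hat x_{m,i}=y+\frac12\int_0^{\tau_{m,i}}\hat v_{m-1}$.
> 3. Compute $V_{m,i}=\tilde s_h(t-\tau_{m,i},\hat x_{m,i};\xi_{m,i})$ with fresh directions $\xi_{m,i}$.
> 4. Set $\hat v_m(\tau)=\sum_i\lambda_i(2\tau/b_m-1)V_{m,i}$.
>
> Return $y+\frac12\int_0^{2h}\hat v_M$.

For the KL guarantee we add a safeguard. Put $\bar\eta=\epsilon^2/(2d)$. The *Euler sampler* is Algorithm 1 with every $\eta_k$ replaced by $\bar\eta$, including in $R_k$, and with $\mathrm{Flow}(t,h,y)$ replaced by $y+h\hat s(t,y)$. The *safeguarded sampler* runs the Euler sampler with probability $\bar\eta$ and Algorithm 1 otherwise.

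Algorithm 2 is Picard collocation on a slowly growing interval. Collocation was used for sampling in [13] and for diffusion models in [7], and polynomial prediction of the flow is central to [4, 18]. Wang and Zhang [18] also interpolate along a Gaussian line with matched noise levels, in order to estimate a Jacobian-vector product. They transfer error bounds to perturbed queries by comparing shifted Gaussians, as we do. Using (1) to repair an unreliable oracle follows the self-correction of polynomials along random lines [1, 15]. What is new here is that the noise in (1) can have variance $1/\tilde O(L_k)$ per coordinate, whatever the dimension.

**Score estimation.** The levels at which Algorithm 1 queries patch $k$ form a deterministic list $\mathcal T_k$, counted with multiplicity, of length $R_kMn^2$.

- **[A4]** $\displaystyle\frac1K\sum_{k=1}^K\frac1{|\mathcal T_k|}\sum_{t\in\mathcal T_k}\mathrm{err}_k(t)\le\epsilon_{\rm score}^2$. For the safeguarded sampler, the same bound is also assumed for the levels of the Euler sampler.

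This is the averaged assumption of [9], imposed on our grids and with smaller weights. Mean-square accuracy is the standard model in [2, 5]. We need neither a Lipschitz estimate nor the sub-exponential error tails required in [7].

**The ideal reverse process.** The probability flow started from $y$ at level $t$ solves

$$x'(\tau)=\tfrac12v(\tau),\qquad v(\tau)=s_{t-\tau}(x(\tau)),\qquad x(0)=y.\tag{2}$$

If $y\sim q_t$, then $x(\tau)\sim q_{t-\tau}$. Write $\Phi(t,h,y)=x(2h)$. It follows that $\Phi(t,h,y)+\sqrt h\,\zeta\sim q_{t-h}$ exactly. This combination of flow and noise is the reference process of [10, 12], and Algorithm 2 approximates $\Phi$.

## 4 Theoretical Guarantees for the Sampler

Throughout this section and Appendix B, [A1]–[A3] hold with $\delta=A^{-100n}$.

### 4.1 A conditional reverse step is dimension-free

Fix a patch $k$ and put $\Lambda=32N^{13}L_k$. The first lemma says that the score is smooth along both kinds of curves on which we interpolate.

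**Lemma 4.1.**

*(a) If $y\sim q_t$, the velocity in (2) satisfies, for $0\le\tau<t$,*
$$\|v^{(n)}(\tau)\|_2\le2^n\sqrt{d_k}\,\big(\Lambda/(t-\tau)\big)^{n+1/2}.$$

*(b) If $x\sim q_u$ and $\xi$ is an independent standard Gaussian, then $\phi(c)=s_{u+c^2}(x+c\xi)$ satisfies, for $c^2\le u/\Lambda$,*
$$\|\phi^{(n)}(c)\|_2\le N^{2n}\sqrt{d_k}\,(\Lambda/u)^{(n+1)/2}.$$

The proof bounds every matrix unfolding of the derivative tensors and then integrates by parts, so that $\sqrt{d_k}$ is paid only once. This strategy is due to [17], which samples well-conditioned log-concave laws with $d^{o(1)}$ *exact* gradient queries. Related tensor estimates appear in [20, 21]. In [17] the tensor bounds come from a Poincaré inequality for each posterior. Our posteriors can be multimodal, and we derive the bounds from [A3] alone by a martingale argument.

**Lemma 4.2.** *Let $y\sim q_t$ and $h=\eta_kt$. Let $S$ be the sum of $\mathrm{err}_k$ over the $Mn^2$ levels queried by $\mathrm{Flow}(t,h,y)$. Then*
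$$\mathbb E\min\Big\{1,\frac{|\mathrm{Flow}(t,h,y)-\Phi(t,h,y)|^2}{h}\Big\}\lesssim n^4\ell\,\eta_kS+n^2\ell^2A^{-9}.$$

### 4.2 Inference performance

**Theorem 4.3.** *Suppose [A1]–[A4] hold with $\delta=A^{-100n}$. Algorithm 1 makes*
$$O\Big(n^{21}\ell^2A^{10/n}\sum_{k=1}^KL_k\Big)\tag{3}$$
*score evaluations on every run, and its output law $\hat p$ satisfies*
$$\mathsf H^2(p_*,\hat p)\lesssim\epsilon^2+n^8\ell^3K\epsilon_{\rm score}^2 .$$
*The safeguarded sampler satisfies (3) in expectation, and its output law $\hat p_*$ satisfies*
$$\mathrm{KL}(p_*\|\hat p_*)\lesssim\ell\epsilon^2+n^8\ell^4K\epsilon_{\rm score}^2 .$$
*In particular, for $n=2\ell$ the number of evaluations is $O(\ell^{23}\sum_kL_k)$.*

**Remark 1 (comparison).** After rescaling $\epsilon$, KL error $\epsilon^2$ costs $\tilde O(\sum_kL_k)$ evaluations when $\epsilon_{\rm score}\le\epsilon/(\sqrt K\,\mathrm{polylog}\,A)$. Under the data assumptions of [9], this is never more than $\tilde O(d)$, the count suggested by applying [5] to each patch. It is $\tilde O(K)$ for log-concave conditionals, for products of blocks of bounded size, and for mixtures of polynomially many Gaussians with a common covariance.

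The table compares costs for one patch of dimension $d$, up to logarithms. Some of the earlier bounds also allow an intrinsic dimension in place of $d$.

| Result | Evaluations | Factor on squared score error |
|---|---|---|
| Huang et al. [9] | $L_0^2d\,\epsilon^{-2}$ | $1$ |
| Jiao, Zhou and Li [12] | $\min\{d,L\sqrt d\}\,\epsilon^{-1}$ | $1$ |
| Jiao and Li [11] | $\min\{d,d^{2/3}L^{1/3},d^{1/3}L\}\,\epsilon^{-2/3}$ | $1$ |
| Chen, Chewi, Daskalakis and Rakhlin [5] | $\min\{\sqrt{dL},d^{2/3}L^{1/3}\}$ | $1$ |
| Chen et al. [4]; Wang and Zhang [18] | any $B\in[\sqrt d,d]$ | $d/B$ |
| **Theorem 4.3** | $L$ | $1$ |

**Remark 2 (scope).** The choice $n=2\ell$ uses [A3] at failure probability $e^{-\Theta(\ell^2)}$, whereas [5, 11, 12] use inverse-polynomial probabilities. This affects only logarithms in Lemma 2.1. If [A3] is known only at an inverse-polynomial level, a constant $n$ applies, with overhead $A^{10/n}$.

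The sampler takes the $L_k$ as input. When $L_k\gg\sqrt{d_k}$ and the scores are polynomially more accurate than we require, the samplers of [4, 18] can be cheaper. Our logarithmic powers are large, and we make no claim about practical speed.

At our score accuracy, the dependence on each $L_k$ is optimal for samplers with a fixed budget per patch. This is a direct consequence of the lower bound in [4].

**Proposition 4.4.** *Let $\alpha\ge1$, $\epsilon\le1/20$ and $m_0=J=2d$. Suppose a sampler makes at most $Q_k$ queries to patch $k$ and guarantees*
$$\mathsf H^2(p_*,\hat p)\le\epsilon^2+\alpha\sum_k\sup_t\mathrm{err}_k(t)$$
*for all estimates and all targets satisfying [A1]–[A3]. Then $Q_k\gtrsim L_k/\alpha$ whenever $4+8\ln(1/\delta)\le L_k\le d_k$.*

**Proof sketch of Theorem 4.3.** By Lemma 4.1, interpolation of order $n$ with relative step $\eta_k$ has polynomially small error, which absorbs the factor $\sqrt{d_k}$. A corrected query is reliable whenever its center is within about $\sqrt h$ of the true trajectory. Algorithm 2 extends its interval slowly enough to keep the centers that close, except on an event whose probability is charged to the score error. This gives Lemma 4.2. The noise added after each step turns this trajectory error into a divergence, and the divergences add over steps and patches. Rare failures cost little in Hellinger distance, and the safeguard limits their cost in KL.

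## Appendix A. Notation and Basic Properties

When a patch is fixed, write $X=x_k$ and $L=L_k$. Conditioning on $Y_t$ always includes the prefix. We choose versions of the conditional laws that have finite second moment for every prefix.

Rescaling $X$ by $t^{-1/2}$ preserves [A3] and the normalized errors, and it commutes with Algorithm 2. We may therefore prove a statement about level $t$ at $t=1$, keeping $A$ fixed.

The score is smooth for $t>0$, and
$$|ts_t(y)|\le\mathbb E\big[|X-y|\,\big|\,Y_t=y\big]\le\mathbb E\big[|X-y|\,\big|\,\text{prefix}\big],$$
because the posterior weight decreases with $|X-y|$. Hence (2) has a unique solution for $\tau<t$. It transports $q_t$ to $q_{t-\tau}$ because $\partial_tq_t=\frac12\mathrm{div}(q_ts_t)$.

**Split norms.** A *split* of a tensor divides its indices into two nonempty groups, incoming and outgoing, and regards the tensor as a linear map. Let $\|T\|_{\rm sp}$ be the largest operator norm of a split. It is at most $|T|$. For tensors $T,T'$ of order at least two, contraction over one shared index satisfies

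$$\|T\cdot T'\|_{\rm sp}\le\|T\|_{\rm sp}\|T'\|_{\rm sp}.\tag{4}$$

To see this, fix a split of $T\cdot T'$. Each factor keeps at least one index, and both directions occur. So, after possibly exchanging the factors, $T$ has an incoming index and $T'$ has an outgoing one. Direct the shared index from $T$ to $T'$. The map is then the composition of a split of $T$ and a split of $T'$, each tensored with an identity.

**Operators.** Put $U_j=\nabla^j\ln q_t$. The following operators act on tensor fields componentwise:

$$\partial_i^*f=-q_t^{-1}\partial_i(q_tf)=-\partial_if-s_if,\qquad \mathcal L=-\sum_i\partial_i^*\partial_i=\Delta+s\cdot\nabla,$$

$$\mathcal Gf=q_t^{-1}\big(\partial_t-\tfrac12\Delta\big)(q_tf)=\partial_tf-\tfrac12\Delta f-s\cdot\nabla f .$$

Here $s_i$ is the $i$th component of the score. The operators $\partial_i^*$ and $\mathcal G$ all commute, since they are conjugates of constant-coefficient operators. Differentiating $\partial_t\ln q_t=\frac12\Delta\ln q_t+\frac12|s_t|^2$ gives, for a list $I$ of indices,

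$$\mathcal GU_I=\frac12\sum_{\emptyset\ne S\subsetneq I}\ \sum_aU_{S,a}\,U_{I\setminus S,a}.\tag{5}$$

Subsets refer to positions in the list. In particular, $\mathcal Gs=0$.

**A crude moment bound.** For $j\ge2$, let $\kappa_j=t^{j/2}\|U_j(t,Y_t)\|_{\rm sp}$. The tensor $t^{j/2}U_j+\mathbf 1_{j=2}I$ is the $j$th cumulant of $-Z$ given $Y_t$. The moment-cumulant formula therefore gives $\kappa_j\le1+j^j\,\mathbb E[|Z|^j\mid Y_t]$. All moments of $\kappa_j$ are thus bounded uniformly in $t$. Since $\|Z\|_p\le\sqrt{d+p}$ and $N\le A/4$,

$$\|\kappa_j\|_p\le\big(2N\sqrt{d+24N}\big)^j\le A^{2j}\qquad(2\le j\le N,\ \ 1\le p\le24N/j).\tag{6}$$

**Proof of Lemma 2.1.** We have $t\nabla s_t=\mathrm{Cov}(Z\mid Y_t)-I$, so $\kappa_2\le\max\{1,\mathbb E[|Z|^2\mid Y_t]\}$. By Jensen's inequality, $\mathbb E\exp(\frac14\mathbb E[|Z|^2\mid Y_t])\le2^{d_k/2}$. Markov's inequality gives the general bound.

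In case 1, $q_t$ is log-concave, so $-I\preceq t\nabla s_t\preceq0$. In case 2, the Jacobian is block diagonal, and we take a union bound over the blocks.

In case 3, let $\Sigma$ be the common covariance. Write $(\Sigma+tI)^{-1/2}Y_t=\nu+W$, where $\nu$ takes at most $V$ values and $W$ is standard Gaussian. Then $\kappa_2\le\max\{1,\|\mathrm{Cov}(\nu\mid Y_t)\|_{\rm op}\}$. Let $\hat\nu$ be the center nearest to $\nu+W$. The covariance norm is at most $\mathbb E[|\nu-\hat\nu|^2\mid Y_t]$. If $\hat\nu\ne\nu$, then $|\nu-\hat\nu|\le2\langle W,e\rangle$, where $e$ is the unit vector from $\nu$ to $\hat\nu$. Summing over the possible centers gives $\mathbb E e^{|\nu-\hat\nu|^2/16}\le\sqrt2\,V$. Jensen's and Markov's inequalities finish the proof. ∎

## Appendix B. Inference Complexity

We prove the theorem first and then the lemmas on which it rests.

### B.1 Proof of Theorem 4.3

Algorithm 1 makes $\sum_kR_kMn^2$ queries, which gives (3). The safeguard adds at most $\bar\eta K\lceil5\ell/\bar\eta\rceil\lesssim K\ell$ queries in expectation.

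**Three processes.** Record all states, all directions $\xi$, and all output patches. Let $Q$ be the law of this record under Algorithm 1.

Let $P$ be the ideal law. It starts each patch from $q_{t_0}$, uses $\Phi$ in place of $\mathrm{Flow}$, and draws the patch from the posterior of $X$ given $Y_{t_{R_k}}=y_{R_k}$. It still draws the directions. Under $P$, the output has law $p_*$, and $y_r\sim q_{t_r}$ given the prefix.

Let $D_{k,r}=|\mathrm{Flow}(t_r,h_r,y_r)-\Phi(t_r,h_r,y_r)|^2/h_r$, which is a function of the record. Let $Q'$ follow Algorithm 1, except that it uses $\Phi$ at every step with $D_{k,r}>1$.

**Endpoint errors.** By convexity of KL, the initial draws contribute at most $\sum_k\mathbb E|x_k|^2/(2t_0)\le\epsilon^2/2$ to $\mathrm{KL}(P\|Q')$.

Let $J_k(t)=\mathbb E|s_t(Y_t)|^2$. The conditional score at $t=0$ is $\mathbb E[\nabla_{x_k}\ln p_*\mid x_{[1:k]}]$, so $\sum_kJ_k(0)\le J$. Also $t_{R_k}\le m_0\epsilon^{-2}A^{-5}\le\epsilon^2/J$. By Lemma D.3 with $t'=0$ and $g=0$, the final draws contribute at most $\epsilon^2/2$.

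**Transition errors.** Put $\mathcal E=\sum_{k,r}\mathbb E_P\min\{1,D_{k,r}\}$. The chain rule and the formula for the KL divergence between Gaussians give
$$\mathrm{KL}(P\|Q')\le\epsilon^2+\mathcal E/2 .$$
Lemma 4.2, [A4] and $\eta_k|\mathcal T_k|\lesssim n^4\ell^2$ yield
$$\mathcal E\lesssim n^8\ell^3K\epsilon_{\rm score}^2+n^2\ell^2A^{-9}\sum_kR_k .$$
We have $\sum_kL_k\le2d+400Kn\ell\lesssim A\ell^2$ and $A^{10/n}\le A^5$. Hence the last term is $O(\ell^{24}A^{-3})\lesssim A^{-2}\le\epsilon^2$.

Let $\mathcal B$ be the event that some $D_{k,r}$ exceeds $1$. Then $P(\mathcal B)\le\mathcal E$. The measures $Q$ and $Q'$ agree outside $\mathcal B$, so
$$Q(\mathcal B)=Q'(\mathcal B)\le2P(\mathcal B)+2\mathsf H^2(P,Q').$$
Consequently
$$\mathsf H^2(P,Q)\le \mathsf H^2(P,Q')+P(\mathcal B)+Q(\mathcal B)\le3\,\mathrm{KL}(P\|Q')+3\mathcal E .$$
Data processing proves the Hellinger bound.

**The KL bound.** Let $\bar p$ be the output law of the Euler sampler, and put $\bar R=\lceil5\ell/\bar\eta\rceil$. Compare this sampler with the exact reverse chain, using Lemma D.3 at each step. The endpoints again cost at most $\epsilon^2$. The score errors cost
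$$\frac{\bar\eta}2\sum_{k}\sum_{r<\bar R}\mathrm{err}_k(t_r)\lesssim\ell K\epsilon_{\rm score}^2 .$$
Summation by parts and $J_k(t)\le d_k/t$ bound the remaining terms by
$$\frac{\bar\eta}2\sum_k\sum_{r<\bar R}t_r\big(J_k(t_{r+1})-J_k(t_r)\big)\le\bar\eta d\,(1+\bar\eta\bar R)\lesssim\ell\epsilon^2 .$$
Thus $\mathrm{KL}(p_*\|\bar p)\lesssim\ell(\epsilon^2+K\epsilon_{\rm score}^2)$. Now apply Lemma D.4 to $\hat p_*=(1-\bar\eta)\hat p+\bar\eta\bar p$, using $\bar\eta\le\epsilon^2$ and $\ln(e/\bar\eta)\lesssim\ell$. ∎

### B.2 Corrected queries and the proof of Lemma 4.2

Normalize $t=1$, so that $h=\eta_k$. For $C_0\ge64$,

$$2N^4\Lambda h\le A^{-10/n}.\tag{7}$$

Put $\gamma=\sqrt{20\ell}$, $\rho=\sqrt h/(n\gamma)$ and $c_j=\sqrt h\,z_j$.

**Lemma B.1.** *Let $u\in[1/2,1]$, and let $x\sim q_u$ given the prefix. Let $\hat x$ be any random vector with $|\hat x-x|\le\rho$. Let $\xi$ be a standard Gaussian independent of $x$, $\hat x$ and the prefix. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le2A^{-10}$ such that*
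$$\mathbb E\big[\mathbf 1_\Omega|\tilde s_h(u,\hat x;\xi)-s_u(x)|^2\big]\lesssim n\sum_j\mathrm{err}_k(u+c_j^2)+n^2L^2\,\mathbb E|\hat x-x|^2+\Lambda A^{-9}.$$

*Proof.* Take $\Omega=\{|\langle\xi,\hat x-x\rangle|\le\gamma|\hat x-x|\}$. The Gaussian tail bound gives $\mathbb P(\Omega^c)\le2A^{-10}$.

For $\vartheta\in[0,1]$, the vector $a=\vartheta(\hat x-x)/c_j$ has norm at most $1/\gamma$. On $\Omega$, the ratio of the standard Gaussian densities at $\xi$ and at $\xi+a$ is $e^{\langle a,\xi\rangle+|a|^2/2}\le5$. So for every $f\ge0$,

$$\mathbb E_\xi\big[\mathbf 1_\Omega\, f(x+\vartheta(\hat x-x)+c_j\xi)\big]\le5\,\mathbb E_\xi f(x+c_j\xi).\tag{8}$$

Put $u_j=u+c_j^2$, and note that $x+c_j\xi\sim q_{u_j}$. With $\phi$ as in Lemma 4.1(b), the error is the sum of

$$\begin{aligned}
\mathrm I&=\textstyle\sum_j\lambda_j(0)\big[\hat s(u_j,\hat x+c_j\xi)-s_{u_j}(\hat x+c_j\xi)\big],\\
\mathrm{II}&=\textstyle\sum_j\lambda_j(0)\big[s_{u_j}(\hat x+c_j\xi)-s_{u_j}(x+c_j\xi)\big],\\
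\mathrm{III}&=\textstyle\sum_j\lambda_j(0)\phi(c_j)-\phi(0).
\end{aligned}$$

By Lemma D.2, $|\lambda_j(0)|\le8$. Cauchy–Schwarz and (8) give $\mathbb E[\mathbf 1_\Omega|\mathrm I|^2]\lesssim n\sum_j\mathrm{err}_k(u_j)$.

The square of the $j$th bracket in II is at most
$$|\hat x-x|^2\int_0^1\big\|\nabla s_{u_j}(x+\vartheta(\hat x-x)+c_j\xi)\big\|_{\rm op}^2\,d\vartheta .$$
Split the integrand according to whether $u_j\|\nabla s_{u_j}\|_{\rm op}\le L$. The first part contributes at most $4L^2\mathbb E|\hat x-x|^2$. By (8), [A3] and (6), the second contributes on $\Omega$ at most
$$20\rho^2\,\mathbb E[\kappa_2^2\mathbf 1_{\kappa_2>L}]\le20\rho^2\delta^{1/2}A^8\le20\rho^2A^{-9}.$$
Since $n\rho\le1$, we get $\mathbb E[\mathbf 1_\Omega|\mathrm{II}|^2]\lesssim n^2L^2\mathbb E|\hat x-x|^2+A^{-9}$.

Finally, Lemma D.2, Lemma 4.1(b) and (7) give
$$\mathbb E|\mathrm{III}|^2\le2d_k\Lambda(2N^4\Lambda h)^n\le2\Lambda A^{-9}.\qquad∎$$

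**Proof of Lemma 4.2.** Let $x(\cdot)$ and $v(\cdot)$ solve (2). Define $e_m=\max_i|\hat x_{m,i}-x(\tau_{m,i})|$ for $m\le M$. Let $e_{M+1}$ be the error of the returned point, and put $b_{M+1}=2h$. We track
$$\mathcal E_m=\mathbb E\min\{1,e_m^2/\rho^2\}.$$

*First stage.* We have $e_1\le\frac12\int_0^{b_1}|v|$ and $\mathbb E|v(\tau)|^2\le2d_k$. Also $b_1\le3h\,2^{-10\ell}\le3hA^{-6}$. Hence $\mathcal E_1\le b_1^2d_k/\rho^2\lesssim\ell A^{-9}$.

*Later stages.* Let $\Pi_mv$ interpolate $v$ at the nodes $\tau_{m,i}$. For $\tau\in[0,b_{m+1}]$, the point $2\tau/b_m-1$ lies in $[-1,1+2n^{-2}]$. Lemma D.2 therefore gives

$$e_{m+1}\le8h\sum_i|V_{m,i}-v(\tau_{m,i})|+\frac12\int_0^{b_{m+1}}|v-\Pi_mv|.\tag{9}$$

By Lemma D.2, Lemma 4.1(a) and (7),
$$\mathbb E|v(\tau)-\Pi_mv(\tau)|^2\le2d_k\Lambda(8\Lambda h)^{2n}\le2\Lambda A^{-9}.$$

The event $F_m=\{e_m\le\rho\}$ is determined before the directions of stage $m$ are drawn. For each $i$, apply Lemma B.1 with $x=x(\tau_{m,i})$, taking $\hat x=\hat x_{m,i}$ on $F_m$ and $\hat x=x$ elsewhere. Let $\Omega_m$ be the intersection of the $n$ resulting events. Let $S_m$ be the part of $S$ that belongs to stage $m$. Squaring (9) gives

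$$\mathbb E[\mathbf 1_{F_m\cap\Omega_m}e_{m+1}^2]\le Cn^4h^2L^2\,\mathbb E[\mathbf 1_{F_m}e_m^2]+Cn^2h^2(S_m+\Lambda A^{-9}),$$

where $C$ is absolute and does not depend on $C_0$. For large $C_0$, we have $Cn^4h^2L^2\le1$.

Now $\mathcal E_m=\mathbb P(F_m^c)+\rho^{-2}\mathbb E[\mathbf 1_{F_m}e_m^2]$. Using $\rho^{-2}=20n^2\ell/h$ and $n^4\Lambda h\le1$, we obtain

$$\begin{aligned}\mathcal E_{m+1}&\le\mathbb P(F_m^c)+2nA^{-10}+\rho^{-2}\,\mathbb E[\mathbf 1_{F_m\cap\Omega_m}e_{m+1}^2]\\&\le\mathcal E_m+O\big(n^4\ell hS_m+\ell A^{-9}\big).\end{aligned}$$

Sum over the $M=10n^2\ell$ stages and use $\rho^2\le h$. ∎

### B.3 Proof of Lemma 4.1

A *word* is a composition of the operators $\nabla$, $\mathcal L$ and $\mathcal G$. Its *cost* counts $1$ for each $\nabla$ and $2$ for each $\mathcal L$ or $\mathcal G$. The next lemma is proved in Section B.4.

**Lemma B.2.** *If $W$ is a word of cost $w-1$, with $2\le w\le N$, then*
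$$\|(Ws)(t,Y_t)\|_2\le\sqrt{d_k}\,(\Lambda/t)^{w/2}.$$

*Part (a).* Differentiation along (2) is the operator $-\partial_t+\frac12s\cdot\nabla=-(\mathcal G+\frac12\mathcal L)$. Its $n$th power is a combination of $2^n$ words of cost $2n$, with coefficients of absolute value at most $1$. Apply Lemma B.2 at level $t-\tau$.

*Part (b).* Put $\mathcal K=\partial_t+\frac12\Delta=\mathcal G+\mathcal L$, which commutes with $\nabla$. For a field $\Psi$, write $\Psi^c=\Psi(u+c^2,x+c\xi)$. Let $\mathcal D_\xi$ be the Gaussian divergence of Lemma D.1. Since $\mathcal D_\xi(\nabla\Psi)^c=\xi\cdot(\nabla\Psi)^c-c(\Delta\Psi)^c$,

$$\frac d{dc}\Psi^c=2c\,(\mathcal K\Psi)^c+\mathcal D_\xi(\nabla\Psi)^c .$$

Differentiation in $c$ commutes with $\mathcal D_\xi$. By induction, $\phi^{(n)}(c)$ is a combination of terms

$$c^b\,\mathcal D_\xi^a(\nabla^a\mathcal K^ms)^c,\qquad a+2m-b=n,\quad a+m\le n,\quad 0\le b\le n .$$

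Each differentiation multiplies the sum of the coefficients by at most $b+3$, so this sum is at most $(n+3)^n$. By Lemmas D.1 and B.2, the $L^2$ norm of one term is at most

$$(n+1)^{n/2}\max_{i\le a}|c|^{b+i}\,\|(\nabla^{a+i}\mathcal K^ms)^c\|_2\le(n+1)^{n/2}2^n\sqrt{d_k}\,\max_{i\le a}|c|^{b+i}(\Lambda/u)^{(n+1+b+i)/2}.$$

Lemma B.2 applies because $x+c\xi\sim q_{u+c^2}$ and $a+i+2m\le2n$. Finally use $c^2\Lambda/u\le1$ and $2(n+3)\sqrt{n+1}\le N^2$. ∎

### B.4 Proof of Lemma B.2

We use the following spatial estimate, proved in Section B.5.

**Lemma B.3.** *For $2\le j\le N$ and all $t>0$, $\ \|\kappa_j\|_{2N/j}\le(32N^5L)^{j/2}$.*

**Diagrams.** A *diagram* $\Gamma$ is a finite ordered list of vertices with legs. Some legs are paired into edges, each directed from an earlier vertex to a later one. One unpaired leg is the *input*. The other unpaired legs are *outputs*, each marked *free* or *closed*. Every vertex must have at least one incoming leg (the input or the head of an edge) and at least one outgoing leg (an output or the tail of an edge).

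Place $U_{\deg v}$ at each vertex $v$ and sum over the edge indices. This defines a tensor $F_\Gamma$. As a map from the input to the outputs, $F_\Gamma$ is the composition, in the order of the vertices, of splits of the $U_{\deg v}$ tensored with identities. The input space has dimension $d_k$, so

$$|F_\Gamma|\le\sqrt{d_k}\prod_v\|U_{\deg v}\|_{\rm sp}.\tag{10}$$

Define $[\Gamma]$ by applying $\partial_i^*$ to $F_\Gamma$ for each closed output $i$ and summing over these indices. If there are $m$ closed outputs, the *weight* of $\Gamma$ is $m+\sum_v\deg v$, and its *size* is $N^{2m}\prod_v(\deg v)!$.

**Three operations.** Each operation below turns $[\Gamma]$ into a sum of terms $\pm[\Gamma']$. We bound the ratio of the total size of these terms to the size of $\Gamma$, assuming that all weights are at most $N$. Recall that $N\ge5$.

1. *Closing a free output.* The weight increases by $1$, and the ratio is $N^2$.

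2. *Applying $\nabla$.* For a list $I$ of indices, the adjoint of the Leibniz rule reads $s_i\,\partial_I^*F=\sum_{S\subseteq I}\partial^*_{I\setminus S}(U_{S,i}F)$. Since $\partial_i=-\partial_i^*-s_i$,
$$\partial_i\partial_I^*F=\partial_I^*\partial_iF-\sum_{\emptyset\ne S\subseteq I}\partial^*_{I\setminus S}(U_{S,i}F).$$
The first term attaches a free output to one vertex. Each other term appends a last vertex, which receives the formerly closed outputs $S$ and has the free output $i$. In both cases the weight increases by $1$. The ratio is at most
$$\sum_v(\deg v+1)+\sum_{a\ge1}\binom ma(a+1)!\,N^{-2a}\le2N+1\le N^2 .$$

3. *Applying $\mathcal G$.* This operator commutes with every $\partial_i^*$, and $\mathcal G(fg)=f\mathcal Gg+g\mathcal Gf-\nabla f\cdot\nabla g$. The cross terms add an edge between two distinct vertices, which we direct forward. By (5), the other terms divide the legs of one vertex into two nonempty sets, once for each unordered partition, and join the two new vertices by an edge. As in the proof of (4), the sets can be ordered so that the first has an incoming leg and the second has an outgoing leg. Insert the two vertices consecutively in that order. All results are diagrams, and the weight increases by $2$. The ratio is at most
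$$\sum_{v<v'}(\deg v+1)(\deg v'+1)+\frac12\sum_v\sum_{a=1}^{\deg v-1}(a+1)(\deg v-a+1)\le2N^2+\tfrac12N^3\le N^4 .$$

Up to sign, $\mathcal L$ is operation 2 followed by operation 1. If the first operator applied to $s$ is $\mathcal G$, then $Ws=0$. Otherwise the computation starts from $\nabla s=U_2$, a diagram of weight $2$ and size $2$. Every size is at least $1$. It follows that $Ws$ is a sum of at most $N^{2w}$ terms $\pm[\Gamma]$, each of weight $w$.

**One diagram.** Take $t=1$, and let $\Gamma$ have $m$ closed outputs. Integration by parts against compactly supported test functions gives
$$[\Gamma](Y_1)=\mathbb E\big[\mathcal D_Z^mF_\Gamma(X+Z)\,\big|\,Y_1\big].$$
By Jensen's inequality and Lemma D.1,
$$\|[\Gamma]\|_2\le N^{m/2}\max_{i\le m}\|\nabla^iF_\Gamma\|_2 .$$
The tensor $\nabla^iF_\Gamma$ is a sum of at most $N^i$ tensors $F_{\Gamma'}$, each of total degree $w-m+i\le w\le N$. By (10), Hölder's inequality and Lemma B.3, each has $L^2$ norm at most $\sqrt{d_k}(32N^5L)^{w/2}$. Therefore

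$$\|Ws\|_2\le N^{2w}\cdot N^{2w}\sqrt{d_k}\,(32N^5L)^{w/2}=\sqrt{d_k}\,\Lambda^{w/2}.\qquad∎$$

### B.5 Proof of Lemma B.3

Along the reverse diffusion, $U_j$ is the martingale coefficient of $U_{j-1}$, as in stochastic localization [6]. We recover it by correlating with the driving Brownian motion, in the manner of Bismut's formula [3].

**Products.** Put $p_2=2N$ and $p_j=2N/(j-2)$ for $3\le j\le N$. Define $a_2=2L$ and $a_j=\max\{1,\sup_t\|\kappa_j\|_{p_j}\}$ for $j\ge3$. These numbers are finite by (6). Since $\delta\le A^{-40N}$, Hölder's inequality and (6) give

$$\|\mathbf 1_{\kappa_2>L}\,\kappa_2\kappa_j\|_{p_j}\le\delta^{1/(2p_j)}\|\kappa_2\|_{4p_j}\|\kappa_j\|_{4p_j}\le A^{-10\max\{1,j-2\}+2j+4}\le1$$

for $2\le j\le N$. As $L\ge1$, this implies $\|\kappa_2\|_{p_2}\le L+1\le a_2$ and $\|\kappa_2\kappa_j\|_{p_j}\le La_j+1\le a_2a_j$.

If $i,i'\ge3$ and $i+i'=j+2$, then $1/p_i+1/p_{i'}=1/p_j$. Hence

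$$\|\kappa_i\kappa_{i'}\|_{p_j}\le a_ia_{i'}\qquad\text{whenever }i,i'\ge2\text{ and }i+i'=j+2 .\tag{11}$$

Put $\theta=1/(8N^3L)$ and $g_j=\sum_{i=1}^{j-1}\binom jia_{i+1}a_{j-i+1}$. At levels $t\in[1-\theta,1]$ we have $t^{-(N+2)/2}\le2$. At these levels, (4), (5) and (11) give

$$\big\|\,\|\mathcal GU_j(t,Y_t)\|_{\rm sp}\big\|_{p_j}\le g_j .\tag{12}$$

**The martingale identity.** Realize $Y_t$ as a Brownian motion started at $X$. Its reversal satisfies $dY_{1-\tau}=s_{1-\tau}(Y_{1-\tau})\,d\tau+dB_\tau$ for a Brownian motion $B$ [8]. Write $U_j[\tau]=U_j(1-\tau,Y_{1-\tau})$. Let $\mathbb E_0$ denote conditioning on $Y_1$ and the prefix. By Itô's formula,

$$dU_j[\tau]=-(\mathcal GU_j)[\tau]\,d\tau+U_{j+1}[\tau]\cdot dB_\tau .$$

The stochastic integrals are square integrable by the moment bounds of Appendix A. Fix $3\le j\le N$ and set

$$\mathcal M=\int_0^\theta U_j[\tau]\cdot dB_\tau=U_{j-1}[\theta]-U_{j-1}[0]+\int_0^\theta(\mathcal GU_{j-1})[\tau]\,d\tau .$$

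Since $p_j\le p_{j-1}$, (12) gives $\big\|\,\|\mathcal M\|_{\rm sp}\big\|_{p_j}\le3a_{j-1}+\theta g_{j-1}$. By the Itô isometry,

$$T:=\mathbb E_0[\mathcal M\otimes B_\theta]=\int_0^\theta\mathbb E_0U_j[\tau]\,d\tau=\theta U_j[0]-\int_0^\theta(\theta-\tau)\,\mathbb E_0(\mathcal GU_j)[\tau]\,d\tau .\tag{13}$$

In particular, $T$ is symmetric. Every split of $T$ has a side with at least two indices, and by symmetry we may place the index of $B_\theta$ on that side. The remaining indices then form a split of $\mathcal M$. Let $e$ be a unit tensor on the other side. The coordinates of $B_\theta/\sqrt\theta$ are orthonormal under $\mathbb E_0$, so Bessel's inequality gives

$$|Te|^2=\sum_a\big|\mathbb E_0[(\mathcal Me)B_\theta^a]\big|^2\le\theta\,\mathbb E_0|\mathcal Me|^2\le\theta\,\mathbb E_0\|\mathcal M\|_{\rm sp}^2 .$$

Thus $\|T\|_{\rm sp}^2\le\theta\,\mathbb E_0\|\mathcal M\|_{\rm sp}^2$, with no factor of the dimension.

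Solve (13) for $U_j[0]$ and take $L^{p_j}$ norms, using Jensen's inequality and $p_j\ge2$. By scaling, the resulting bound holds at every level. It is also at least $1$. Therefore

$$a_j\le\theta^{-1/2}(3a_{j-1}+\theta g_{j-1})+\theta g_j .\tag{14}$$

**Induction.** Put $\beta=2\theta^{-1/2}$ and $\bar a_j=L\,j!\,\beta^{j-2}$, so that $a_2=\bar a_2$. Suppose $a_i\le\bar a_i$ for all $i<j$. We have $\binom ji(i+1)!\,(j-i+1)!\le j!\,j^2$ for $1\le i\le j-1$. Only the terms $i=1$ and $i=j-1$ of $g_j$ contain $a_j$. Hence

$$g_{j-1}\le N^3L\,\bar a_{j-1},\qquad g_j\le4jLa_j+N^3L\,\bar a_j .$$

Also $\theta^{-1/2}\bar a_{j-1}=\bar a_j/(2j)\le\bar a_j/6$ and $4jL\theta\le1/50$. So (14) gives

$$a_j\le\tfrac{25}{48}\bar a_j+\tfrac1{50}a_j+\tfrac18\bar a_j .$$

Since $a_j$ is finite, this implies $a_j\le\bar a_j$. Finally, $\bar a_j\le(N\beta)^j=(32N^5L)^{j/2}$ and $2N/j\le p_j$. ∎

## Appendix C. Lower Bound for Fixed Patch Budgets

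We use the following case of [4, Theorem 1.2(i)]. Let $0<\eta\le1$ and $0<e\le\sqrt\eta/10$. Consider laws $\pi$ on $\mathbb R^m$ with second moment at most $m$, and write $\pi_t=\pi*\mathcal N(0,tI)$. Suppose a sampler comes within Hellinger distance $e/\sqrt\eta$ of $\pi_{1/2}$ for every such $\pi$ and every estimate with
$$\sup_{t\ge1/2}t\,\mathbb E_{\pi_t}|\hat s_t-\nabla\ln\pi_t|^2\le e^2 .$$
Then its worst-case expected number of queries is $\Omega(\eta m)$.

**Proof of Proposition 4.4.** Take $m=\lfloor L_k/4\rfloor$, $e^2=\epsilon^2/\alpha$ and $\eta=1/(2\alpha)$. Place $\pi_{1/2}$ in $m$ coordinates of patch $k$, and make all other coordinates independent standard Gaussians. This target has second moment and Fisher information at most $2d$. Its score Jacobians are block diagonal, so it satisfies [A3] by Lemma 2.1 and the inequality $2m+4\ln(1/\delta)\le L_k$.

A query to patch $k$ at level $t$ can be answered with one query for $\pi$ at level $t+1/2$, and then $\mathrm{err}_k(t)\le e^2$. Queries to the other patches can be answered exactly at no cost. Projecting the output onto the $m$ coordinates gives squared Hellinger error at most $2\epsilon^2=e^2/\eta\le1/100$. Hence $Q_k\gtrsim\eta m\gtrsim L_k/\alpha$. ∎

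## Appendix D. Auxiliary Lemmas

These facts are standard or elementary. The first is the $L^2$ bound for iterated Gaussian divergences; see [16].

**Lemma D.1.** *Let $\xi$ be a standard Gaussian. Let $F$ be a smooth tensor field in $\xi$, which may have further indices and may depend on independent randomness. Define*
$$\mathcal D_\xi^mF=\sum_{i_1,\dots,i_m}(\xi_{i_1}-\partial_{i_1})\cdots(\xi_{i_m}-\partial_{i_m})F_{i_1\dots i_m}.$$
*Then $\|\mathcal D_\xi^mF\|_2\le(m+1)^{m/2}\max_{0\le i\le m}\|\nabla_\xi^iF\|_2$.*

*Proof.* We may assume that the right side is finite and, by a cutoff, that $F$ has compact support in $\xi$. Write $\mathbb E|\mathcal D_\xi^mF|^2=\mathbb E\langle F,\nabla^m\mathcal D_\xi^mF\rangle$. Move the derivatives to the right using $[\partial_a,\xi_b-\partial_b]=\mathbf 1_{a=b}$, and integrate by parts again. This gives one term for each partial matching between two lists of $m$ indices.

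A matching that leaves $i$ indices of each list unmatched gives the expected inner product of two index permutations of $\nabla^iF$. This is at most $\mathbb E|\nabla^iF|^2$. The number of matchings is
$$\sum_i\binom mi^2(m-i)!\le\sum_i\binom mim^{m-i}=(m+1)^m.\qquad∎$$

**Lemma D.2.** *We have $|\lambda_j(z)|\le8$ for $z\in[-1,1+2n^{-2}]$. Moreover, let $f$ be a random $C^n$ curve, and let $\Pi f$ interpolate it at distinct deterministic nodes $\tau_1,\dots,\tau_n$. Then*
$$\|f(\tau)-\Pi f(\tau)\|_2\le\prod_j|\tau-\tau_j|\cdot\sup_\sigma\|f^{(n)}(\sigma)\|_2,$$
*where $\sigma$ ranges over the convex hull of $\tau$ and the nodes.*

*Proof.* In terms of the Chebyshev polynomials $T_a$, we have $\lambda_j(z)=\frac1n\big(1+2\sum_{a=1}^{n-1}T_a(z_j)T_a(z)\big)$. On the stated interval, $|T_a(z)|\le\cosh2<4$. For the second claim, apply Minkowski's inequality to the Hermite–Genocchi formula for the remainder. ∎

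**Lemma D.3.** *Let $Y_t$ be a Brownian motion started at $x_k$. For $0\le t'<t$, $h=t-t'$ and any measurable field $g$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_{t'}\mid Y_t)\,\big\|\,\mathcal N(Y_t+hg(Y_t),hI)\big)\le\frac h2\Big(J_k(t')-J_k(t)+\mathbb E|g(Y_t)-s_t(Y_t)|^2\Big).$$

*Proof.* Let $\mathrm{Ent}$ denote differential entropy conditional on the prefix. Then
$$\mathrm{Ent}(Y_{t'}\mid Y_t)=\mathrm{Ent}(Y_{t'})-\mathrm{Ent}(Y_t)+\tfrac{d_k}2\ln(2\pi eh).$$
Tweedie's formula $\mathbb E[Y_{t'}-Y_t\mid Y_t]=hs_t(Y_t)$ gives
$$\mathbb E|Y_{t'}-Y_t-hg|^2=hd_k-h^2J_k(t)+h^2\,\mathbb E|g-s_t|^2 .$$
So the expected divergence equals
$$\mathrm{Ent}(Y_t)-\mathrm{Ent}(Y_{t'})-\tfrac h2J_k(t)+\tfrac h2\mathbb E|g-s_t|^2 .$$
By de Bruijn's identity, the entropy difference is $\frac12\int_{t'}^tJ_k$. This is at most $\frac h2J_k(t')$, because Fisher information decreases under convolution. ∎

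**Lemma D.4.** *For probability laws $P,Q,\bar Q$ and $0<\eta\le1/2$,*
$$\mathrm{KL}\big(P\,\|\,(1-\eta)Q+\eta\bar Q\big)\lesssim\ln(e/\eta)\,\big(\mathsf H^2(P,Q)+\eta\big)+\mathrm{KL}(P\|\bar Q).$$

*Proof.* Identify the laws with their densities, and let $Q_\eta$ be the mixture. With $f(z)=z\ln z-z+1\ge0$, the left side is $\int Q_\eta f(P/Q_\eta)$.

Where $P/Q_\eta\le e^2/\eta^2$, use $f(z)\lesssim(1+\ln_+z)(\sqrt z-1)^2$. This region contributes $O(\ln(e/\eta))\,\mathsf H^2(P,Q_\eta)$, and $\mathsf H^2(P,Q_\eta)\le \mathsf H^2(P,Q)+2\eta$ by convexity.

Elsewhere, $P/\bar Q\ge\eta P/Q_\eta>e^2/\eta$. Therefore
$$Q_\eta f(P/Q_\eta)\le P\ln\frac P{\eta\bar Q}\le2P\Big(\ln\frac P{\bar Q}-1\Big)\le2\bar Qf(P/\bar Q).$$
This region contributes at most $2\,\mathrm{KL}(P\|\bar Q)$. ∎
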